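# The Price of Threshold Structure in Optimal Transmission Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based schedulers for remote state estimation are often steered toward policies with thresholds in the age of information (AoI) and in the channel states. This paper bounds what that restriction costs when $N$ sensors share $M$ fading channels. With two sensors and one channel, the best threshold policy can be worse than the optimum by an arbitrarily large factor. However, the restriction never destroys stability, and its cost vanishes in large systems. Suppose each estimation error grows by a factor of at most $1+\eta$ per slot. Under regularity conditions on the channels and the stability margin, the best stationary threshold policy is within a factor $1+O(\eta\sqrt N/M)$ of the optimal average error whenever $\eta\sqrt N/M$ is small. The plants may all be different, and the costs may grow exponentially. The proof converts any scheduler that retries failed transmissions at fixed rates into a threshold policy at no loss. It then constructs a near-optimal scheduler of this kind with an explicit stationary law.

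## I. Introduction

A remote estimator that monitors many unstable plants over a few wireless channels must decide in every slot which sensors transmit. The resulting Markov decision process (MDP) is too large to solve exactly, so recent work uses deep reinforcement learning (DRL) [1], [3], [4].

Chen et al. [1] accelerate DRL by favoring two properties. A scheduled sensor should keep its channel when that channel improves, and it should receive a channel at least as good when its AoI increases. They prove the first property for optimal policies in general. They state the second for two sensors and one channel, and in a large-AoI form for more sensors and one channel. Their algorithms use both properties with up to 20 sensors and 10 channels. The follow-up [4] notes that a general AoI result is missing.

The existing theory does not determine whether this use of structure is safe.

- Switching structures are known when the outcome of a transmission is certain in advance [5], [6]. Oldest-first rules are optimal or nearly optimal in symmetric systems [7].
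- For static lossy channels, optimality of monotone policies is asserted in [2], but [1] points out a gap in the proof. The Whittle index policy [8] of [2] is monotone, but its asymptotic optimality requires a fixed ratio $M/N$ and a global attractor condition [9].
- The policies of [10], [11] reach an $O(N^{-1/2})$ gap without that condition. They assume finite state spaces, bounded rewards, a budget proportional to $N$, and synchronization or mixing bounds. They need not have a threshold structure.

We study the *price of structure*, the ratio of the best cost of a threshold policy to the optimal cost. Our contributions are as follows.

- **A general reduction.** For all $N$, $M$ and channel distributions, every *persistent* scheduler is matched or beaten by a deterministic stationary policy with both threshold properties (Theorem 1). The scheduler may use arbitrary memory and randomization.
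- **The price is unbounded in small systems.** This happens already for $N=2$ and $M=1$, under both the average and the discounted criterion (Theorem 2). In particular, [1, Theorem 2] does not hold as stated.
- **Structure never costs stability.** A threshold policy stabilizes the system if and only if each plant could be stabilized alone (Theorem 3). Earlier conditions were exact for identical sensor channels [12], but were given as separate necessary and sufficient conditions otherwise [2], [3]. Ours is exact for sensor-dependent i.i.d. fading.
- **The price vanishes in large systems.** Our main result bounds it by $1+O(\eta\sqrt N/M)$, with no attractor or mixing assumption (Theorem 4).

**Outline.** Sections II and III give the model and the problem. Section IV presents the four theorems. Section V constructs the scheduler that proves Theorem 4, and Section VI concludes. The lemmas are proved in the appendices.

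## II. System Model

We use the model of [1].

### A. Processes and Local Estimation

Process $n\in\{1,\dots,N\}$ obeys
$$\mathbf x_{n,t+1}=\mathbf A_n\mathbf x_{n,t}+\mathbf w_{n,t},\qquad \mathbf y_{n,t}=\mathbf C_n\mathbf x_{n,t}+\mathbf v_{n,t}.$$
The noises are independent, white and Gaussian, with covariances $\mathbf W_n$ and $\mathbf V_n$. The pair $(\mathbf A_n,\mathbf C_n)$ is observable, $(\mathbf A_n,\sqrt{\mathbf W_n})$ is controllable, and $\mathbf A_n$ has spectral radius $\rho_n>1$. Each sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$.

### B. Wireless Channels and Remote Estimation

There are $M\le N$ channels. The link of sensor $n$ on channel $m$ has a level $h_{n,m}\in\{1,\dots,\bar h\}$. A packet sent at level $h$ arrives independently with probability $p(h)$, which is increasing in $h$. The matrix $\mathbf H=(h_{n,m})$ has independent entries, is i.i.d. over time, and is observed before scheduling.

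An action $\mathbf a$ assigns the $M$ channels to $M$ distinct sensors. The AoI $\tau_n$ becomes $1$ after a delivery and otherwise increases by one. The remote mean-square error (MSE) at age $\tau$ is
$$c_n(\tau)=\operatorname{Tr}\big(\mathbf A_n^\tau\bar{\mathbf P}_n(\mathbf A_n^\tau)^\top\big)+\sum_{k<\tau}\operatorname{Tr}\big(\mathbf A_n^k\mathbf W_n(\mathbf A_n^k)^\top\big).\tag{1}$$
It is nondecreasing in $\tau$ [1], [2]. For some $\kappa_n>0$, it satisfies
$$c_n(\tau)\ge\kappa_n\rho_n^{2\tau},\qquad c_n(\tau+k)\le c_n(\tau)\sum_{i=0}^k\|\mathbf A_n^i\|^2.\tag{2}$$
The first bound follows by testing the term $k=\tau-1$ against a leading left eigenvector of $\mathbf A_n$ and using controllability. The second follows by propagating the covariance for $k$ steps and using $\operatorname{Tr}\mathbf W_n\le c_n(\tau)$.

We write $c(\boldsymbol\tau)=\sum_nc_n(\tau_n)$. The unit vectors are $\mathbf e_n$, and $\mathrm{Geom}(\sigma)$ is the geometric law on $\{1,2,\dots\}$ with mean $1/\sigma$.

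## III. Problem Formulation and Threshold Structure

**Problem 1.** Starting from $\boldsymbol\tau_1=\mathbf 1$, minimize
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi c(\boldsymbol\tau_t)$$
over all randomized, history-dependent policies $\pi$. Let $J^*$ be the infimum.

This is the criterion of [2] and the quantity reported in the experiments of [1], whose MDP is discounted.

The next two definitions, taken from [1], concern deterministic stationary policies $\mathbf a=\pi(\boldsymbol\tau,\mathbf H)$.

**Definition 1 (Channel-State Threshold Property).** A sensor $n$ that is assigned channel $m$ keeps it when $h_{n,m}$ alone is raised.

**Definition 2 (AoI-State Threshold Property).** A sensor $n$ that is assigned channel $m$ is assigned some channel $m'$ with $h_{n,m'}\ge h_{n,m}$ when $\tau_n$ alone is raised.

A *threshold policy* has both properties at every state. Let $J^{\rm th}$ be the infimum of $J$ over threshold policies. The price of structure is $J^{\rm th}/J^*$.

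## IV. Price of the Threshold Structure

### A. From Persistent Schedulers to Threshold Policies

A *scheduler* chooses actions from the history of channel states, outcomes and its own random draws. It may discard a received packet. Its cost is computed from ages that are reset only by *accepted* packets.

**Definition 3 (Persistence).** Fix $\boldsymbol\sigma\in(0,1]^N$ and a set $B$ of sensors. Initially, the sensors in $B$ are *pending*. A sensor becomes pending when it is scheduled, and stops being pending when one of its packets is accepted. A scheduler is *$(\boldsymbol\sigma,B)$-persistent* if, for all $n$ and $t$,
$$\Pr(\text{a packet of $n$ is accepted in slot }t\mid\text{history before slot }t)\le\sigma_n,$$
with equality whenever $n$ is pending at the start of slot $t$. The history here excludes $\mathbf H_t$. A scheduler is *persistent* if this holds for some $\boldsymbol\sigma$ with $B=\emptyset$.

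**Theorem 1.** *Let the costs $c_n$ be nonnegative and nondecreasing. For every persistent scheduler with average cost $J$, there is a threshold policy $\pi$ with $J(\pi)\le J$.*

**Remark 1 (Analytical Challenges).** Raising $\tau_n$ favors plans that deliver sensor $n$'s packet sooner. But a plan that schedules $n$ now may abandon it after a failure, and so deliver later than a plan that waits. Persistence excludes this behavior. The proof then removes the memory by choosing a best plan afresh in each slot, in the spirit of policy switching [13].

*Proof.* Assume $J<\infty$ and fix a discount factor $\gamma\in(0,1)$. Let $V(\boldsymbol\tau,B)\in[0,\infty]$ be the infimum of $\mathbb E\sum_{t\ge0}\gamma^tc(\boldsymbol\tau_t)$ over $(\boldsymbol\sigma,B)$-persistent schedulers started from ages $\boldsymbol\tau$. The infimum of an empty set is $\infty$. This family of schedulers does not depend on $\boldsymbol\tau$ and shrinks as $B$ grows. Hence $V$ is nondecreasing in both arguments.

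*Step 1: Increments of $V$.* For a fixed scheduler, $\tau_n$ affects the cost only until the first accepted packet of sensor $n$. The probability that none is accepted in the first $t$ slots is at least $(1-\sigma_n)^t$, with equality if $n\in B$. Put
$$\Delta_n(x)=\sum_{t\ge0}\gamma^t(1-\sigma_n)^t\,[c_n(x+t+1)-c_n(x+t)].$$
This is finite, because $\sum_t\gamma^t(1-\sigma_n)^tc_n(1+t)\le V(\mathbf 1,\emptyset)<\infty$. Taking infima gives
$$V(\boldsymbol\tau+\mathbf e_n,B)\ge V(\boldsymbol\tau,B)+\Delta_n(\tau_n),\quad\text{with equality if }n\in B.\tag{3}$$

*Step 2: The policy.* Let $\boldsymbol\tau^+$ be the next age vector when nothing is discarded. Let $B^+$ be the set of sensors that are scheduled now and fail. Define
$$Q(\boldsymbol\tau,\mathbf H,\mathbf a)=\mathbb E[V(\boldsymbol\tau^+,B^+)\mid\boldsymbol\tau,\mathbf H,\mathbf a].$$
Let $\pi_\gamma$ minimize $Q$, breaking ties by a fixed order on the actions.

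Let $q_n(\mathbf a)$ be the probability that $n$ is not delivered under $\mathbf a$. By (3), raising $\tau_n$ by one increases $Q(\boldsymbol\tau,\mathbf H,\mathbf a)$ by at least $q_n(\mathbf a)\Delta_n(\tau_n+1)$, with equality if $\mathbf a$ schedules $n$. So a chosen action that schedules $n$ can be displaced only by an action with strictly smaller $q_n$. This gives Definition 2.

Now suppose the chosen action uses link $(n,m)$, and raise $h_{n,m}$. The value of this action does not increase, since $V$ is monotone. The values of actions that avoid the link are unchanged. This gives Definition 1.

*Step 3: Its cost.* Put $U_\gamma(\boldsymbol\tau)=c(\boldsymbol\tau)+\gamma\,\mathbb E_{\mathbf H}\min_{\mathbf a}Q(\boldsymbol\tau,\mathbf H,\mathbf a)$.

Condition a $(\boldsymbol\sigma,B)$-persistent scheduler on its first slot. Its continuation is persistent with a pending set that contains $B^+$, and its ages are at least $\boldsymbol\tau^+$. Its cost is therefore at least $U_\gamma(\boldsymbol\tau)$. Thus $U_\gamma(\boldsymbol\tau)\le V(\boldsymbol\tau,B)$ for every $B$, and substituting this in $Q$ gives
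$$U_\gamma(\boldsymbol\tau)\ge c(\boldsymbol\tau)+\gamma\,\mathbb E^{\pi_\gamma}U_\gamma(\boldsymbol\tau^+).\tag{4}$$

*Step 4: Vanishing discount* (cf. [14]). Since $U_\gamma$ is monotone, $u_\gamma=U_\gamma-U_\gamma(\mathbf 1)$ is nonnegative. The Abelian inequality gives $\limsup_{\gamma\uparrow1}(1-\gamma)U_\gamma(\mathbf 1)\le J$.

Along a diagonal subsequence $\gamma\uparrow 1$, we have $\pi_\gamma\to\pi$ and $u_\gamma\to u$ pointwise, with $u$ valued in $[0,\infty]$. The limit $\pi$ is a threshold policy. The expectation in (4) is a finite sum, so
$$J+u(\boldsymbol\tau)\ge c(\boldsymbol\tau)+\mathbb E^\pi u(\boldsymbol\tau^+).$$
Iterating from $u(\mathbf 1)=0$ yields $J(\pi)\le J$. ∎

### B. Two-Sensor-Single-Channel Systems

**Theorem 2.** *For every $\varepsilon\in(0,1/4]$, there is a system with $N=2$, $M=1$ and MSE costs (1) such that $J^*\le15\varepsilon^2$ and $J^{\rm th}\ge\varepsilon/6$. For each fixed discount factor, the ratio of the corresponding discounted costs also tends to infinity as $\varepsilon\to0$.*

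*Proof.* Take two levels, with $p(1)=1-\varepsilon$ ("bad") and $p(2)=1$. Link 1 is bad with probability $\varepsilon$, and link 2 is never bad. Write the ages as $(x,y)$, and consider the target costs
$$c_1^0(x)=\mathbb 1\{x\ge3\}+\varepsilon^{-3}\mathbb 1\{x\ge6\},\qquad c_2^0(y)=\varepsilon^{-3}\mathbb 1\{y\ge3\}.$$

*The plants.* For either target, set $\zeta=\varepsilon^2/4$ and $d_k=c^0(k+1)-c^0(k)+\zeta$ for $0\le k\le5$. On $\mathbb R^7$, let
$$\mathbf A\mathbf e_k=\sqrt{d_k/d_{k-1}}\,\mathbf e_{k+1}\ \ (1\le k\le5),\qquad\mathbf A\mathbf e_6=0,\qquad\mathbf A\mathbf e_7=\sqrt2\,\mathbf e_7.$$
Let $\mathbf W=d_0\mathbf e_1\mathbf e_1^\top+\zeta\mathbf e_7\mathbf e_7^\top$, $\mathbf C=\mathbf I$ and $\mathbf V=\nu\mathbf I$. The $k$th summand in (1) is $d_k\mathbb 1\{k\le5\}+\zeta2^k$, and $\bar{\mathbf P}\preceq\nu\mathbf I$. For small $\nu$, we obtain
$$c^0(\tau)\le c(\tau)\le c^0(\tau)+\varepsilon^22^\tau\quad\text{for all }\tau.$$

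*A good policy.* Schedule sensor 2 in the first slot, whenever $y\ge2$, and at $(4,1)$ when link 1 is bad. Otherwise schedule sensor 1. Then $y\le2$ always, and the process regenerates at $(2,1)$. The expected number of visits per cycle is

- $\varepsilon^2$ for each of $x=3$ and $x=4$;
- $\varepsilon^3$ for $x=5$;
- $\varepsilon^{5+2k}$ for each of $x=6+2k$ and $x=7+2k$, where $k\ge0$.

These numbers also bound the probabilities of those ages in any given slot. Summing shows that every slot has expected cost at most $15\varepsilon^2$.

*Threshold policies.* We claim that the four slots after a visit to $(2,1)$ have expected total cost at least $\varepsilon$. If the policy schedules sensor 2 at $(2,1)$ when link 1 is bad, it reaches $x=3$ with probability at least $\varepsilon$, and the claim holds.

Otherwise, Definition 2 forces it to schedule sensor 1 at $(4,1)$ when link 1 is bad. At any state with $y=2$, it must schedule sensor 2 or pay $\varepsilon^{-3}$ in the next slot. So with probability at least $\varepsilon^4$, it either pays that penalty or follows
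$$(2,1)\to(3,2)\to(4,1)\to(5,2)\to(6,1).$$
Both cost at least $\varepsilon^{-3}$, which proves the claim.

At any time $t\ge3$, the state is $(2,1)$, is $(1,2)$, or costs at least $1$. The successor of $(1,2)$ is $(2,1)$ or costs at least $1$. Hence slots $t,\dots,t+5$ have expected total cost at least $\varepsilon$, and $J^{\rm th}\ge\varepsilon/6$.

With weights $\gamma^t$, the good policy costs at most $15\varepsilon^2/(1-\gamma)$, and every threshold policy costs at least $\gamma^8\varepsilon$. ∎

**Remark 2.** The lower bound uses only Definition 2, so it contradicts [1, Theorem 2]. The induction in [1, Appendix B] holds the channel state fixed from one slot to the next. In the example, waiting at $(4,1)$ pays because the channel is redrawn.

### C. Multi-Sensor-Multi-Channel Systems

*1) Stability.* Let $\bar q_n=\mathbb E[1-p(\max_mh_{n,m})]$ be the drop rate of sensor $n$ when it always takes its best channel.

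**Theorem 3.** *For the MSE costs and all $N$, $M$ and channel distributions,*
$$J^{\rm th}<\infty\iff J^*<\infty\iff\rho_n^2\bar q_n<1\ \text{ for every }n.$$

*Proof.* Under any policy, $\Pr(\tau_{n,t}>k)\ge\bar q_n^k$ for $k<t$. If $\rho_n^2\bar q_n\ge1$, then $\mathbb E\rho_n^{2\tau_{n,t}}\ge(\rho_n^2-1)(t-1)$, so $J^*=\infty$ by (2).

Conversely, choose $\alpha_n>\rho_n^2$ with $\alpha_n\bar q_n<1$. Label the sensors so that $\alpha_1\ge\dots\ge\alpha_N$. Choose $\xi>1$ close to one, and then an integer $L$, so that
$$\theta=\xi^N\max_i\alpha_i(\bar q_i+\xi^{1-L})<1.$$

Call sensor $n$ *overdue* if $\tau_n\ge L$. List the overdue sensors by label, followed by the other sensors by label. The first $M$ sensors take their best remaining channel in turn, with ties broken by channel number. Raising $\tau_n$ can only move $n$ forward, and raising $h_{n,m}$ does not affect earlier choices. So this is a threshold policy.

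Put $\Psi_n(\boldsymbol\tau)=\alpha_n^{\tau_n}\prod_{i<n}\xi^{\min(\tau_i,L)}$. If $n$ is not overdue, then $\Psi_n(\boldsymbol\tau^+)$ is bounded by a constant. Otherwise, the first overdue sensor $i\le n$ takes its best channel.

- If $i=n$, then $\mathbb E\Psi_n(\boldsymbol\tau^+)\le\xi^N\alpha_n\bar q_n\Psi_n(\boldsymbol\tau)+\text{const}$.
- If $i<n$, a success lowers the factor of $i$ from $\xi^L$ to $\xi$. Hence $\mathbb E\Psi_n(\boldsymbol\tau^+)\le\xi^N\alpha_n(\bar q_i+\xi^{1-L})\Psi_n(\boldsymbol\tau)$.

Since $\alpha_n\le\alpha_i$, all cases give $\mathbb E\Psi_n(\boldsymbol\tau^+)\le\theta\Psi_n(\boldsymbol\tau)+\text{const}$. So $\mathbb E\alpha_n^{\tau_{n,t}}$ is bounded in $t$. Finally, $c_n(\tau)=O(\alpha_n^\tau)$ by (2). ∎

*2) Near-optimality.* The main result allows any positive, nondecreasing, unbounded costs that satisfy the following assumption.

**Assumption 1.** There are $\delta\in(0,1)$ and $\eta\in(0,1/\delta]$ such that the following hold for each sensor $n$.

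- **(A1)** There is a *top level* $\ell_n$ with $h_{n,m}\le\ell_n$ almost surely and $\Pr(h_{n,m}=\ell_n)\ge\delta$ for all $m$. Moreover, $p_n:=p(\ell_n)\ge\delta$.
- **(A2)** $c_n(\tau+1)\le(1+\eta)c_n(\tau)$ for all $\tau$.
- **(A3)** $(1-p_n)^kc_n(\tau+k)\le\delta^{-1}(1-\delta)^kc_n(\tau)$ for all $\tau$ and $k$.

Condition (A1) covers fading with full support, as well as the static sensor-dependent channels of [2]. Condition (A3) is a stability margin. By (2), any plant with $\rho_n^2(1-p_n)<1$ satisfies (A2) and (A3) for some $\eta$ and $\delta$. That inequality is necessary for stability.

**Theorem 4.** *There is a constant $K$, depending only on $\delta$ and $\bar h$, with the following property. If Assumption 1 holds and $\eta\sqrt N/M\le1/K$, then*
$$J^{\rm th}\le\Big(1+K\,\frac{\eta\sqrt N}{M}\Big)J^*.$$

The proof is given in Section V. No relation between the magnitudes of different sensors' costs is required.

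**Corollary 1.** *Fix $\delta$ and $\bar h$.*

1. *Under Assumption 1, the price tends to one whenever $M/\sqrt N\to\infty$. It is $1+O(N^{-1/2})$ when $M$ is proportional to $N$.*
2. *Suppose also that $\eta=O(M/N)$, so that errors grow by a bounded factor during one round-robin sweep. Then the price is $1+O(N^{-1/2})$ for every $M$, including $M=1$.*
3. *For weighted AoI costs $c_n(\tau)=w_n\tau$ with $w_n>0$, condition (A1) alone gives $J^{\rm th}\le J^*+O(\sqrt N/M)\sum_nw_n$ for all $N$ and $M$.*

*Proof.* The first two statements are immediate. For the third, apply Theorem 4 to the costs $w_n(\tau+L)$, with $\eta=1/L$ and with $\delta/2$ in place of $\delta$. Subtract $L\sum_nw_n$ from both sides and let $L\to\infty$. ∎

**Remark 3.** The systems of Theorem 2 satisfy (A1) and (A3) with $\delta=1/2$. Some bound on the growth per slot is therefore necessary.

## V. A Near-Optimal Persistent Scheduler

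By Theorem 1, it suffices to construct a near-optimal persistent scheduler. Put
$$D=\sqrt N/M.$$
From now on, $K$ and $N_0$ denote sufficiently large constants that depend only on $\delta$ and $\bar h$. The value of $K$ may change between lines. We assume that $\eta D$ is sufficiently small.

If $N<N_0$, choose a uniformly random action in every slot. Each sensor is then delivered with a constant probability of at least $\delta^2/N_0$, so the scheduler is persistent. By (A2), its cost is at most $(1+K\eta)\sum_nc_n(1)$. This suffices, because $D\ge N_0^{-1/2}$ and $J^*\ge\sum_nc_n(1)$. Assume henceforth that $N\ge N_0$.

### A. Lower Bound and Rest Times

Let $F_n(x)=\int_0^xc_n(\lceil u\rceil)\,du$. For $z\ge0$ and $S\sim\mathrm{Geom}(\sigma)$, define
$$j_n(z,\sigma)=\frac{\mathbb EF_n(z+S)}{z+1/\sigma},\qquad r_n(z)=\frac1{1+p_nz}.$$
For integer $z$, the quantity $j_n(z,\sigma)$ is the average cost of a sensor that rests for $z$ slots after each delivery and is then delivered with probability $\sigma$ per slot. When $\sigma=p_n$, its channel usage is $r_n(z)$.

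The first lemma is a form of Whittle's relaxation [8]; see also [2].

**Lemma 1 (Relaxation).** *For every policy with $J(\pi)<\infty$, there are $z_n\ge0$ with $\sum_nr_n(z_n)\le M$ and $\sum_nj_n(z_n,p_n)\le J(\pi)$.*

**Lemma 2 (Sensitivity).** *Let $\sigma=sp_n$, where $1\le1/s\le1+4D$.*

*(a) For $z,d\ge0$, we have $j_n(z,\sigma)\le j_n(z+d,\sigma)\le e^{\eta d}j_n(z,\sigma)$.*

*(b) For integer $y\ge0$, we have $j_n(y,\sigma)\le(1+K\eta D)\,j_n(y,p_n)$.*

**Lemma 3 (Spare Capacity).** *Let $d=14\bar hD/\delta$, and let $(z_n)$ be as in Lemma 1. There are integers $y_n\ge\lfloor d\rfloor$ with*
$$\sum_nr_n(y_n)\le M\Big(1-\frac{6\bar h}{\sqrt N}\Big),\qquad\sum_nj_n(y_n,p_n)\le e^{\eta d}J(\pi).$$

*Proofs.* See Appendix A. ∎

Fix a policy $\pi$ of finite cost and the corresponding integers $y_n$.

### B. The Scheduler

Only the occupants of $R=\max(M,\lceil\sqrt N\rceil)$ *seats* are allowed to transmit.

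Let $\omega$ be the probability that a random $M\times R$ bipartite graph with edge probability $\delta$ has no matching of size $M$. Complete it to an $R\times R$ random graph. By Hall's theorem, failure requires an edgeless rectangle with side lengths $k$ and $R+1-k\ge R/2$, for some $k\ge1$. Hence
$$\omega\le2\sum_{k\ge1}(R^2e^{-\delta R/2})^k\le e^{-\delta R/4}\le N^{-1/2}.\tag{5}$$
Set
$$s=(1-\omega)\frac MR,\qquad\sigma_n=sp_n,\qquad\beta=\frac R{\sqrt N}\ge1,\qquad b=s\beta=\frac{1-\omega}D.$$
Then $1/s\le1+4D$. Put $u_n=1/(1+\sigma_ny_n)$. Since $u_n\le r_n(y_n)/s$, Lemma 3 and (5) give
$$\sum_nu_n\le R-5\bar h\beta.\tag{6}$$

*1) Seat allocation.* Each sensor with $y_n=0$ receives a permanent seat. Group the other sensors by top level. Give each group $G$ initially
$$\min\Big(|G|,\ \Big\lceil\sum_{n\in G}u_n+4\beta\Big\rceil\Big)$$
seats. By (6), this uses at most $R$ seats in total. Distribute the remaining seats so that no group has more seats than sensors, which is possible because $R\le N$. Let $R_G$ be the final number of seats of $G$.

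If $R_G=|G|$, the sensors of $G$ are seated permanently. Otherwise we call $G$ *shared*. For a shared group, let $p$ be its common value of $p_n$, and put $\mu=sR_G$. The allocation ensures
$$\mu\ge4b,\qquad s\Big(\sum_{n\in G}u_n+2\Big)\le\mu-2b.\tag{7}$$

*2) State of a shared group.* The awake sensors form an ordered list of length $k\ge R_G$. The first $R_G$ positions are the seats, and the remaining positions form a queue. Every other sensor $n$ is asleep and has a timer $w_n\in(0,x_n]$, where
$$x_n=(\mu-b)\,y_n.$$
Let $\Pi$ be the probability law whose density is proportional to $p^{-k}$, with respect to counting measure on lists and Lebesgue measure on timers.

**Algorithm 1 (Persistent scheduler).** Draw the initial state of each shared group from its law $\Pi$. In each slot, do the following.

1. For each seated sensor $n$ and each channel $m$ with $h_{n,m}=\ell_n$, mark the seat–channel pair independently with probability $\delta/\Pr(h_{n,m}=\ell_n)$.
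2. Relabel the seats uniformly at random, and run a fixed algorithm to find a matching of size $M$ among the marked pairs. If none exists, schedule any $M$ seated sensors, discard their packets, and end the slot.
3. Transmit along the matching and accept all received packets.
4. In each shared group, perform one *operation* for each matched seat, in a fixed order. An operation has two steps:
   - **(i)** If the packet arrived and the queue is nonempty, the occupant $n$ falls asleep with timer $x_n$, and the head of the queue takes the seat.
   - **(ii)** Run all timers of the group down by one fresh exponential variable of mean one. Sensors whose timers expire join the end of the queue in order of expiry.

The marks are i.i.d. Bernoulli$(\delta)$, whoever occupies the seats. So the matched seats are empty with probability $\omega$ and otherwise form a uniform $M$-subset. These sets are i.i.d. over time. They are independent of the initial state, the exponential variables and the success indicators of the successive operations.

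A seated sensor therefore has a packet accepted with conditional probability exactly $\sigma_n$, and an unseated sensor has probability zero. A sensor leaves its seat only after an accepted packet. Hence **Algorithm 1 is persistent**.

### C. Performance Analysis

The main risk is that many sensors wake together and then wait for seats. The next lemma rules this out. It adapts the product form and the arrival theorem of finite-source queues [15] to an arbitrary order of seat operations.

**Lemma 4 (Product Form).** *Fix a shared group and a sensor $n$ in it. Condition on the entire sequence of matched seats.*

*(a) The state before every operation has law $\Pi$.*

*(b) In each operation, the probabilities that $n$ falls asleep and that $n$ wakes both equal a constant $\phi_n\le1/x_n$.*

*(c) Given that $n$ wakes in an operation, the number of further operations until it is seated is stochastically at most $\mathrm{Geom}(pb/\mu)$.*

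*Proof.* See Appendix B. ∎

Suppose $n$ falls asleep in slot $t_0$, wakes in slot $t_1$, and is seated in slot $t_2$. Define its two delays by
$$Z_1=(t_1-t_0-y_n)^+,\qquad Z_2=t_2-t_1.$$

**Lemma 5 (Delays).** *Fix a slot and an integer $i\ge0$. The expected number of times that $n$ falls asleep in that slot with $Z_1>i$ is at most*
$$\frac K{y_n}\min(1,D)\,e^{-\delta i/(32D)}.$$
*The same bound holds for the expected number of times that $n$ wakes in that slot with $Z_2>i$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.* Fix $n$, and write $y=y_n$, $\sigma=\sigma_n$ and $j=j_n(y,\sigma)$. A permanently seated sensor has average cost $j_n(0,\sigma)\le j$. Suppose instead that $n$ belongs to a shared group. Then $y\ge\max(1,\lfloor d\rfloor)$, so
$$1+D\le2y,\qquad1/\sigma\le Ky.\tag{8}$$

Split time into cycles at the accepted packets of $n$. A cycle consists of $Y$ unseated slots followed by $S$ seated slots. Here $S\sim\mathrm{Geom}(\sigma)$ is independent of the history up to the start of the seated part. Also $Y\le y+Z$, where $Z=Z_1+Z_2$. If $n$ keeps its seat, we set $Y=Z_1=Z_2=0$.

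Define $\psi(z)=\big(1+\frac z{1+D}\big)(e^{\eta z}-1)$. Averaging over $S$ and using Lemma 2(a) and (8),
$$\begin{aligned}\mathbb E_S\big[F_n(Y+S)-j\cdot(Y+S)\big]&=(Y+1/\sigma)\big(j_n(Y,\sigma)-j\big)\\&\le Kjy\,\psi(Z)\\&\le Kjy\,\big[\psi(2Z_1)+\psi(2Z_2)\big].\end{aligned}\tag{9}$$

Charge the first term to slot $t_0$ and the second to slot $t_1$. Since $\eta\le1/\delta$,
$$\psi(2i+2)-\psi(2i)\le K\eta\,(1+i/D)\,e^{2\eta i}.$$
For $\eta D\le\delta/128$, Lemma 5 therefore bounds the expected charge to any slot by
$$Kj\eta\min(1,D)\sum_{i\ge0}(1+i/D)\,e^{-\delta i/(64D)}\le Kj\eta\min(1,D)(1+D)\le K\eta Dj.$$

Sum (9) over the cycles that start by time $T$. Three boundary terms arise: the cost of the initial cycle, the length of the last cycle beyond $T$, and at most one charge falling after $T$. Their expectations are bounded in $T$, as shown at the end of Appendix C. So sensor $n$ has average cost at most $(1+K\eta D)j$.

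Sum over $n$ and apply Lemmas 2(b) and 3. Algorithm 1 then has average cost at most $(1+K\eta D)J(\pi)$. Theorem 1 gives a threshold policy that does at least as well. Taking the infimum over $\pi$ completes the proof. ∎

**Remark 4 (Computation).** The numbers $z_n$ can be obtained by minimizing $\sum_nj_n(z_n,p_n)$ subject to $\sum_nr_n(z_n)\le M$. This is a separable convex problem in the variables $r_n$. Algorithm 1 then attains the bound of Theorem 4 with one bipartite matching per slot and no training. It does use memory. The stationary threshold policy comes from Theorem 1, and we do not claim that it can be computed efficiently.

## VI. Conclusion

The threshold structure can be arbitrarily costly with two sensors. It nevertheless preserves the entire stability region, and under Assumption 1 its price tends to one as $\eta\sqrt N/M\to0$. Restricting a learning algorithm to threshold policies is therefore justified asymptotically in the large systems that motivate the restriction.

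The constants have not been optimized, so Theorem 4 is not a numerical certificate at the sizes simulated in [1]. We do not know whether its rate is sharp. The corresponding bounds for a fixed discount factor and for Markov fading also remain open.

## Appendix A: Proofs of Lemmas 1–3

We omit the sensor index where possible.

*Proof of Lemma 1.* Choose a sequence of horizons along which the time averages of $\Pr(\tau_{n,t}>k)$ converge, for all $n$ and $k$, to limits $T_n(k)$. The delivery rate of sensor $n$ is $f_n=1-T_n(1)$.

An attempt succeeds with probability at most $p_n$. Hence $f_n\le p_n$, $\sum_nf_n/p_n\le M$, and
$$T(k+1)\ge(1-p)T(k).$$
An age of at most $k$ requires a visit to age $1$ within the last $k$ slots, so $T(k)\ge1-kf$. By Fatou's lemma,
$$J(\pi)\ge\sum_n\Big[c_n(1)+\sum_{k\ge1}\big(c_n(k+1)-c_n(k)\big)T_n(k)\Big].$$
The costs are unbounded, so $f>0$. Set $z=1/f-1/p$, which gives $r(z)=f/p$.

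Since $F(x)=c(1)x+\sum_{k\ge1}(c(k+1)-c(k))(x-k)^+$, we have, for $S\sim\mathrm{Geom}(p)$,
$$j(z,p)=c(1)+\sum_{k\ge1}\big(c(k+1)-c(k)\big)\,f\,\mathbb E(z+S-k)^+.$$
The quantity $f\,\mathbb E(z+S-k)^+$ equals $1-kf$ for $k\le\lfloor z\rfloor+1$. By memorylessness, it is multiplied by $1-p$ at each later step. It is therefore at most $T(k)$. ∎

*Proof of Lemma 2.* Condition (A2) implies
$$c(k)-c(1)\le\eta F(k-1).\tag{10}$$

We prove (b) first, which also shows that all the expectations are finite. Let $S_p\sim\mathrm{Geom}(p)$, and let $S_\sigma$ be a sum of $S_p$ independent $\mathrm{Geom}(s)$ variables. Then $S_\sigma\sim\mathrm{Geom}(\sigma)$. Put $g_p=\mathbb Ec(y+S_p)$ and $g_\sigma=\mathbb Ec(y+S_\sigma)$.

For $X\sim\mathrm{Geom}(s)$,
$$\chi:=\mathbb E(1+\eta)^{X-1}=\frac1{1-\eta(1/s-1)}\le1+K\eta D.$$
So (A2) gives $g_\sigma\le\mathbb E[c(y+S_p)\chi^{S_p}]$. By (A3),
$$\Pr(S_p=k)\,c(y+k)\le\delta^{-1}(1-\delta)^{k-1}c(y+1).$$
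Multiply by $\chi^k-1$, sum over $k$, and use $c(y+1)\le g_p$. This gives $g_\sigma\le(1+K\eta D)g_p$.

Write $j=j(y,p)$ and $v=1/\sigma-1/p\le4D/\delta$. By (10) and $j\ge c(1)$, we have $g_p\le j+\eta j\,(y+1/p)$. Therefore
$$\begin{aligned}\mathbb EF(y+S_\sigma)=F(y)+g_\sigma/\sigma&\le(1+K\eta D)\big[j\,(y+1/p)+vg_p\big]\\&\le(1+K\eta D)(1+\eta v)\,j\,(y+1/\sigma).\end{aligned}$$
This proves (b).

For (a), let $z$ be a noninteger and put $g=\mathbb Ec(\lceil z\rceil+S_\sigma)$. Then
$$\partial_zj(z,\sigma)=\frac{g-j(z,\sigma)}{z+1/\sigma}.$$
Monotonicity of $c$ gives $\mathbb EF(z+S_\sigma)\le zg+g/\sigma$, so the derivative is nonnegative. By (10), $g-j(z,\sigma)\le g-c(1)\le\eta\,\mathbb EF(z+S_\sigma)$, so the derivative is at most $\eta\,j(z,\sigma)$. Integration proves (a). ∎

*Proof of Lemma 3.* We have $r_n(z_n+d)\le r_n(z_n)/(1+\delta d\,r_n(z_n))$. The right side is increasing and concave in $r_n(z_n)$. By Jensen's inequality,
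$$\sum_nr_n(z_n+d)\le\frac M{1+\delta dM/N}\le M\Big(1-\frac{7\bar h}{\sqrt N}\Big).$$
By Lemma 2(a), this shift multiplies the cost by at most $e^{\eta d}$.

Between consecutive integer values of $z$, the cost $j_n(z,p_n)$ is an affine function of $r_n(z)$. While two coordinates are nonintegers, move their values $r_n$ by opposite amounts, in a direction that does not increase the total cost, until one coordinate becomes an integer.

At most one noninteger coordinate remains, and we round it down. This does not increase the cost. It increases $\sum_nr_n$ by at most $1/(1+\delta\lfloor d\rfloor)\le1/(\delta d)\le M/\sqrt N$. No coordinate leaves its original unit interval, so $y_n\ge\lfloor d\rfloor$. ∎

## Appendix B: Proof of Lemma 4

The state space is a union of boxes of timer values, one box for each list. The law $\Pi$ has constant density on each box. Let $\Phi_u$ be the flow that runs the timers down by $u$ and appends waking sensors to the list.

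Let $\nu_{\rm in}$ be the measure with the density of $\Pi$ on the faces $\{w_n=x_n\}$, summed over $n$. Define $\nu_{\rm out}$ in the same way on the faces $\{w_n=0\}$, identifying each point with the state just after the wake-up.

*(a)* A state with list length $k>R_G$ comes from exactly one exit point, at which its last sensor wakes. That point has density proportional to $p^{-(k-1)}$. Hence $\nu_{\rm out}$ is $p\Pi$ restricted to $\{k>R_G\}$.

At any fixed seat, a successful step (i) maps the states with $k>R_G$ bijectively onto the entry faces and reduces $k$ by one. It therefore maps $\nu_{\rm out}$ to $\nu_{\rm in}$. If the law before step (i) is $\Pi$, the law after it is
$$\nu=\Pi-\nu_{\rm out}+\nu_{\rm in}.$$

For a bounded measurable $f$, let $g=\int_0^\infty e^{-u}f\circ\Phi_u\,du$. Along trajectories, $g$ is absolutely continuous with derivative $g-f$. Integrating along the flow lines of each box gives
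$$\Pi(g-f)=\nu_{\rm out}(g)-\nu_{\rm in}(g).$$
Thus $\nu(g)=\Pi(f)$, which says that the law after step (ii) is again $\Pi$.

*(b)* Let $m_k$ be the total mass of the faces $\{w_n=0\}$ of the boxes with list length $k$. Put $\phi_n=\sum_km_k$. The opposite faces $\{w_n=x_n\}$ have the same mass, so $n$ falls asleep with probability $\phi_n$. Also $\phi_nx_n=\Pi(n\text{ is asleep})\le1$.

Now let $g=e^{-w_n}$ on the states from which the flow wakes $n$ with $k$ sensors already in the list, and let $g=0$ elsewhere. Then $\nu(g)$ is the probability that $n$ wakes in step (ii) and finds $k$ sensors. Along trajectories, $g$ has derivative $g$, and its only jump is from $1$ to $0$ at that wake-up. The same integration gives
$$\Pi(g)=\nu_{\rm out}(g)+m_k-\nu_{\rm in}(g).$$
Hence $\nu(g)=m_k$, and $n$ wakes with probability $\phi_n$.

*(c)* Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial of the numbers $1/(spy_i)$, for $i\in G\setminus\{n\}$. Integrating out the timers shows that, for $k\ge R_G$,
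$$m_k\ \propto\ k!\,\mathsf e_k\Big(\frac s{\mu-b}\Big)^k.$$

The sequence $\mathsf e_k$ is proportional to the law of a sum of independent Bernoulli$(u_i)$ variables. By Darroch's theorem [16], such a sum has a mode $k_0$ within distance one of its mean. Thus $k_0\le\sum_{i\in G}u_i+1\le R_G$.

By Newton's inequalities, $(k+1)\mathsf e_{k+1}/\mathsf e_k$ is nonincreasing in $k$. It is at most $k_0+1$ at $k=k_0$. So for $k\ge R_G$, (7) gives
$$m_{k+1}\le\frac{\mu-2b}{\mu-b}\,m_k\le\Big(1-\frac b\mu\Big)m_k.$$
The queue position $k-R_G+1$ is therefore stochastically at most $\mathrm{Geom}(b/\mu)$. Each later operation advances $n$ by one position, independently with probability $p$. This proves (c). ∎

## Appendix C: Proof of Lemma 5

Let $O_k$ be the number of operations of the group in $k$ consecutive slots. It is a sum of $k$ independent copies of $O_1$, which has mean $\mu$. Put $\lambda=\delta b/(8\mu)$.

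When a matching exists, $O_1$ is hypergeometric. Expectations of convex functions of a sample sum do not decrease if the sampling is done with replacement [17, Theorem 4]. Hence
$$\mathbb Ee^{-\lambda O_1}\le\omega+e^{-\mu(1-e^{-\lambda})}\le\omega+e^{-\lambda\mu+\lambda^2\mu/2}.$$
Since $b\le\sqrt N\le R$, (5) gives $\omega e^{\lambda\mu}\le e^{-\delta\sqrt N/8}$. Since $\mu\le M$ and $b\ge1/(2D)$, we have $\lambda^2\mu/2\ge\delta^2/(512N)$. For $N\ge N_0$, it follows that $\omega e^{\lambda\mu}\le\lambda^2\mu/2$. Therefore
$$\mathbb Ee^{-\lambda O_1}\le e^{-\lambda\mu+\lambda^2\mu}\le e^{-\delta/(32D)}.\tag{11}$$

After $n$ falls asleep, it wakes $X_1\sim\mathrm{Poisson}(x_n)$ operations later. This count is independent of the past and of the matched seats. By (11) and $e^\lambda-1\le\lambda+\lambda^2$,
$$\mathbb Ee^{\lambda(X_1-O_{y_n})}\le e^{y_n\lambda(2\lambda\mu-b)}\le1.$$

After $n$ wakes, Lemma 4(c) bounds the number of operations until it is seated by $X_2\sim\mathrm{Geom}(pb/\mu)$, whatever the matched seats are. Since $pb/\mu\ge8\lambda$, we have $\mathbb Ee^{\lambda X_2}\le2$.

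Let $\Xi=X_1-O_{y_n+i}$ in the first case and $\Xi=X_2-O_i$ in the second. Here the operations are counted in the slots following the given one. In both cases,
$$\mathbb Ee^{\lambda\Xi}\le2e^{-\delta i/(32D)}.$$

If an operation is followed by $v$ further operations in its own slot, the relevant delay exceeds $i$ only if $\Xi>v$. Sum over the operations of the slot and use Lemma 4(b). The expected count in the lemma is at most
$$\phi_n\min\big(\mu\Pr(\Xi>0),\ \mathbb E\Xi^+\big)\le\phi_n\min(\mu,1/\lambda)\,\mathbb Ee^{\lambda\Xi}.$$
Finally, $1/\lambda\le16\mu D/\delta$, and $\phi_n\mu\le2/y_n$ by (7). This proves the lemma. ∎

*Boundary terms.* From any state, the number of operations until $n$ is seated is at most one plus a $\mathrm{Poisson}(x_n)$ variable plus a sum of $N$ independent $\mathrm{Geom}(p)$ variables. This bound has a finite exponential moment of order $\lambda$. By (11), the probability of waiting more than $i$ slots is at most $K'e^{-\delta i/(32D)}$, where $K'$ depends on the system but not on the state. Together with Lemma 2(a) and $\eta D\le\delta/128$, this bounds the three boundary terms in the proof of Theorem 4 uniformly in $T$.
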